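# Second-Order Sequential Bounds for Two-Stage Stochastic Programs with Random Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage stochastic linear program can be approximated by partitioning the support of its random data and replacing each cell by its conditional mean. Gose and Denton bound the resulting error using bounds on optimal primal and dual recourse variables. When these variable bounds are global, their error bound is of first order in the cell diameter $\delta$. We show that the same variable bounds give an error of $O(\delta^2\log(1/\delta))$ whenever the $d$ random entries have bounded support and a bounded joint density. The recourse matrix may be random, the entries may be dependent, and the cells may have any shape. In the worst case the logarithm is necessary, even with one random entry. We also give an explicit bound for hyper-rectangular cells that needs no density. For independent entries, a different choice of $\nu$ outcomes gives error $O(\nu^{-2/d})$, which is the best possible worst-case order.

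## 1 Introduction

A stochastic program with continuous random data must usually be replaced by a problem with finitely many scenarios. Sampling gives a statistical estimate of the error. Partitioning the support gives a deterministic bound, and the partition can be refined until the bound meets a tolerance.

Gose and Denton [1, Proposition 1] prove such a bound when the right hand side, technology matrix, costs and recourse matrix may all be random. It multiplies the residuals in each cell by bounds on the optimal primal and dual variables. Global variable bounds are often easy to find, but they make the error bound first order in the cell diameter. Sharper variable bounds can be sought cell by cell. The tightest ones are defined by nonconvex programs, and most of the relaxations tested in [1] brought little improvement.

In this article we show that global variable bounds already give second order, up to one necessary logarithm, if the random entries have a bounded joint density. For a fixed number $d$ of random entries, the number of cells needed to certify accuracy $\varepsilon$ from global bounds falls from order $\varepsilon^{-d}$ to $O((\varepsilon^{-1}\log\varepsilon^{-1})^{d/2})$.

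The difficulty is the recourse matrix $W$, since the optimal value is neither convex nor concave in an entry $W_{ij}$. We use two other properties. The ratio of the dual variable $\pi_i$ to the primal variable $y_j$ is monotone in $W_{ij}$. Where this ratio changes little, the reciprocals of both variables are nearly affine.

Section 2 reviews related work, and Section 3 gives the model. Section 4 states the error bounds, and Section 5 develops the estimates behind them. Section 6 presents worst-case instances, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Literature Review

Aggregation bounds for linear programs go back to Zipkin [2]. Birge [3] adapted them to random right hand sides, and Wright [4] to random costs and matrices. The version in [1] allows equality constraints, two-sided variable bounds and a choice of representative outcomes. Morton and Wood [5] obtain related bounds by restricting the recourse decisions. Sequential refinement was proposed in [6], and [7] is a recent survey.

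More is known when $W$ is fixed. The optimal value is then convex in the right hand side and concave in the costs. These properties underlie the Jensen, Edmundson–Madansky and barycentric bounds [8]. The adaptive partition method of [9] also assumes fixed recourse. Second-order quadrature of convex functions is known: see [10] for the order $\nu^{-2/d}$ and [11] for conditional means in one dimension. We claim no novelty for second-order convergence in the convex case.

For random $W$, the stability results of [12, 13] use Fortet–Mourier metrics, which give first-order estimates for partitions. Williams [14] studied marginal values of matrix entries. Derval et al. [15] bound the optimal value as one matrix parameter varies, and they review the rational formulas that hold while a basis stays optimal. Those formulas do not control the accumulated effect of basis changes.

This paper makes three contributions. First, it gives what are, to our knowledge, the first error bounds of essentially second order for random recourse whose constants depend on the recourse problem only through variable bounds. Second, it determines the exact worst-case order of the conditional mean approximation for bounded densities. Third, it removes the logarithm for independent entries by changing the outcomes.

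## 3 Two-stage Stochastic Linear Program

We minimize $z(x)=cx+Q(x)$ over a set $X$ of nonnegative vectors, where $Q(x)=E[Q(x,\xi)]$ and

$$Q(x,\xi)=\min\{qy:\ Wy=h-Tx,\ y\ge 0\}.\tag{1}$$

Any $d$ entries of $(h,T,W,q)$ may be random. They are bounded, and we write the $l$th as a constant plus $L_l\xi_l$, with $L_l>0$. The distribution $\mu$ of $\xi$ is concentrated on a set $\Xi\subseteq[0,1]^d$. We fix $x\in X$ and assume the following throughout.

**(B)** There are compact boxes $Y\subseteq\{y\ge0\}$ and $\Pi$ such that, for every $\xi\in\Xi$, problem (1) has an optimal solution $y^*(\xi)\in Y$ and an optimal dual solution $\pi^*(\xi)\in\Pi$.

This is the boundedness hypothesis of [1, Proposition 1]. That paper also takes $T$, $W$ and $q$ to be bounded, so $h=Tx+Wy^*$ is bounded there too.

The Lagrangian of (1) has the form

$$\mathcal L(y,\pi;\xi)=qy+\pi(h-Tx-Wy)=\mathcal L(y,\pi;0)+\sum_{l=1}^d\xi_l\,p_l(\pi)\,u_l(y).$$

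Let $\Delta y_j$ and $\Delta\pi_i$ be the side lengths of $Y$ and $\Pi$. Put $P_l=\max_\Pi|p_l|$ and $U_l=\max_Y u_l$. The table lists the factors and defines index sets and constants.

| Random entry | Index set | $p_l$ | $u_l$ | $\Lambda_l$ |
|---|---|---|---|---|
| $h_i$ | $\mathcal H$ | $L_l\pi_i$ | $1$ | $L_l\Delta\pi_i$ |
| $T_{ij}$ | $\mathcal H$ | $-L_lx_j\pi_i$ | $1$ | $L_lx_j\Delta\pi_i$ |
| $q_j$ | $\mathcal Q$ | $1$ | $L_ly_j$ | $L_l\Delta y_j$ |
| $W_{ij}$ | $\mathcal W$ | $-L_l\pi_i$ | $y_j$ | $P_lU_l$ |

We write $\Lambda=\sum_l\Lambda_l$.

## 4 Sequential Bounding

Partition $\Xi$ into Borel cells $S^1,\dots,S^\nu$, ignoring cells of probability zero. We assume that the means $\xi^k=E[\xi\mid\xi\in S^k]$ lie in $\Xi$, which is automatic if $\Xi$ is convex. The partitioned mean value problem replaces $Q(x)$ by

$$Q^\nu(x)=\sum_k\mu(S^k)\,Q(x,\xi^k).$$

For these outcomes and global variable bounds, [1, Proposition 1] gives $-\epsilon_1\le Q(x)-Q^\nu(x)\le\epsilon_2$, where

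$$
\begin{aligned}
\epsilon_1&=\sum_{k,j}\Delta y_j\int_{S^k}\big[\pi^*(\xi^k)(W-W^k)-(q-q^k)\big]_j^+\,d\mu,\\
\epsilon_2&=\sum_{k,i}\Delta\pi_i\int_{S^k}\big[(h-h^k)-(T-T^k)x-(W-W^k)y^*(\xi^k)\big]_i^+\,d\mu .
\end{aligned}\tag{2}
$$

A superscript $k$ marks the data at $\xi^k$. Our main result uses the same variable bounds.

**Theorem 1.** *Assume (B). Suppose that $\mu$ has a density bounded by $\rho$, and that every cell has diameter at most $\delta\le1/2$ in the maximum norm. Then*

$$|Q(x)-Q^\nu(x)|\le C_d\,\rho\,\Lambda\,\delta^2\ln(1/\delta),$$

*where $C_d$ depends only on $d$.*

*Proof.* See Appendix A. □

No nondegeneracy or uniqueness of optimal solutions is required. Apart from $\Lambda$, the bound does not depend on the size of (1), its number of optimal bases, or their conditioning.

**Corollary 1.** *Suppose the hypotheses of Theorem 1 hold for every $x\in X$, and its bound is at most $\eta$ on $X$. If $x^\nu$ minimizes $cx+Q^\nu(x)$ on $X$, then $z(x^\nu)\le\inf_Xz+2\eta$.*

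*Proof.* For $x\in X$ we have $z(x^\nu)\le cx^\nu+Q^\nu(x^\nu)+\eta\le cx+Q^\nu(x)+\eta\le z(x)+2\eta$. □

### 4.1 Bounds with Explicit Constants

We have not evaluated $C_d$. A stopping test needs numerical constants, which we obtain at the cost of a second logarithm.

Suppose the cells are the intersections of $\Xi$ with disjoint axis-parallel boxes. Let $\xi_{-l}$ denote all coordinates except $\xi_l$. On $S^k$ put $\bar\xi_l=\xi^k_l$ and $\tilde\xi_l=E[\xi_l\mid \xi_{-l},\,\xi\in S^k]$. Define

$$w_{lk}=E\big[(\xi_l-\tilde\xi_l)^+1_{S^k}\mid\xi_{-l}\big],\qquad \alpha_l=E\big[\max_kw_{lk}\big],\qquad\beta_l=E\big[(\tilde\xi_l-\bar\xi_l)^+\big].$$

These quantities depend only on the distribution and the partition. Notice that $\alpha_l$ takes a maximum over cells where (2) takes a sum.

**Theorem 2.** *Assume (B). For every distribution $\mu$, every such partition and every integer $b\ge1$,*

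$$-\sum_{l\in\mathcal Q}\Lambda_l(\alpha_l+\beta_l)-R\ \le\ Q(x)-Q^\nu(x)\ \le\ \sum_{l\in\mathcal H}\Lambda_l(\alpha_l+\beta_l)+R,$$

*where*

$$R=\sum_{l\in\mathcal W}\Lambda_l\Big[6(b+1)^2(\alpha_l+2^{-b})+2\beta_l\Big].$$

*If the entries are independent, then $\beta_l=0$. Suppose that $\Xi=[0,1]^d$, the boxes have sides at most $\delta$, and $\mu$ has a density bounded by $\rho$. Then $\alpha_l\le\rho\delta^2/4$. If the density is also $K$-Lipschitz on $\Xi$ in the maximum norm, then $\beta_l\le K\delta^2/8$.*

*Proof.* See Appendix B. □

With $b=\lceil2\log_2(1/\delta)\rceil$, the bound is $O(\delta^2\log^2(1/\delta))$ for Lipschitz densities and for bounded product densities. On coarse partitions (2) may be smaller. Both bounds concern the same quantity, so the smaller can always be used.

### 4.2 Bounds from Optimized Outcomes

For independent entries, matching second moments removes the logarithm.

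**Theorem 3.** *Assume (B) with $\Xi=[0,1]^d$, and let the entries be independent, with arbitrary marginals. For every integer $n\ge1$ there is an explicit distribution $\hat\mu$ on at most $(4n)^d$ outcomes, depending only on $\mu$ and $n$, such that*

$$\Big|Q(x)-\int Q(x,\xi)\,d\hat\mu\Big|\le\frac{170\,\Lambda}{n^2}.$$

*Proof.* See Appendix C. □

## 5 Methods for Bounding the Variation of Recourse Variables

### 5.1 Regularized Recourse Problem

We use a standard quadratic regularization, only as a device in the proofs. An index $l\in\mathcal W$ with $\Lambda_l=0$ has $p_lu_l=0$ on $\Pi\times Y$ and is omitted from the sums below. For $\sigma>0$ and any $\xi\in\mathbb R^d$, let

$$F(\xi)=\min_{y\in Y}\max_{\pi\in\Pi}\mathcal L_\sigma(y,\pi;\xi),\qquad
\mathcal L_\sigma=\mathcal L+\frac\sigma2\sum_{l\in\mathcal W}\Lambda_l\Big(\frac{u_l^2}{U_l^2}-\frac{p_l^2}{P_l^2}\Big).$$

By (B), $(y^*,\pi^*)$ is a saddle point of $\mathcal L$ on $Y\times\Pi$. Hence

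$$|F(\xi)-Q(x,\xi)|\le\frac\sigma2\sum_{l\in\mathcal W}\Lambda_l\qquad(\xi\in\Xi).\tag{3}$$

Let $(y(\xi),\pi(\xi))$ be the saddle point of $\mathcal L_\sigma$ of least norm, which is a Borel function of $\xi$. Write $p_l(\xi)$ and $u_l(\xi)$ for the factors at this point. Then

$$F(\xi')-F(\xi)\le\sum_l(\xi'_l-\xi_l)\,p_l(\xi')\,u_l(\xi)-\frac\sigma2\sum_{l\in\mathcal W}\Lambda_l\bigg[\frac{(u_l(\xi')-u_l(\xi))^2}{U_l^2}+\frac{(p_l(\xi')-p_l(\xi))^2}{P_l^2}\bigg].\tag{4}$$

To see this, evaluate $\mathcal L_\sigma$ at $(y(\xi),\pi(\xi'))$. With data $\xi'$, the value is at least $F(\xi')$ plus the quadratic terms in $u_l$, because $y(\xi')$ is a minimizer. With data $\xi$, it is at most $F(\xi)$ minus the quadratic terms in $p_l$, because $\pi(\xi)$ is a maximizer. The two values differ by the first sum in (4).

An *$l$-line* is a line parallel to the $l$th axis. If $l\notin\mathcal W$, one factor equals $1$. Applying (4) in both orders shows that the other factor is monotone on every $l$-line. The difference quotient of $F$ between two points of the line lies between the values of that factor at those points. The factor ranges over an interval of length at most $\Lambda_l$.

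For the rest of this section, fix $l\in\mathcal W$ and an $l$-line with coordinate $t$. Put $f=F/\Lambda_l$, $p=p_l/P_l\in[-1,1]$ and $u=u_l/U_l\in[0,1]$. Let $D(s,t)$ be the Euclidean distance between $(p(s),u(s))$ and $(p(t),u(t))$. By (4),

$$f(t)-f(s)\le(t-s)\,p(t)\,u(s)-\tfrac\sigma2D(s,t)^2\qquad(s,t\in\mathbb R).\tag{5}$$

Exchanging $s$ and $t$ and adding gives

$$\sigma D(s,t)^2\le(t-s)\big(p(t)u(s)-p(s)u(t)\big).\tag{6}$$

The right side is at most $\sqrt2\,|t-s|D(s,t)$. So $p$ and $u$ are continuous, and (5) gives $f'=pu$.

If $(p,u)$ vanishes somewhere, then by (6) it vanishes everywhere, and the estimates below are trivial. We exclude this case. Then (6) shows that

$$m=p/u\in[-\infty,\infty]$$

is nondecreasing. (When $u(s)=u(t)=0$, it forces $p(s)=p(t)$.) Also

$$|f'|=|p|u\le\min(|m|,1/|m|).\tag{7}$$

### 5.2 Harmonic Interpolation

Call $[t_0,t_1]$ *regular* if $m(t_0)$ and $m(t_1)$ are finite, nonzero and of the same sign. Its *ratio* $\kappa\in(0,1]$ is the smaller of $|m(t_0)|$ and $|m(t_1)|$ divided by the larger.

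**Lemma 1.** *Let $[t_0,t_1]$ be regular with ratio $\kappa$, and let $v$ be one of $u$, $|p|$, $\sqrt{|p|u}$. Let $1/H$ be the affine function that agrees with $1/v$ at $t_0$ and $t_1$. Then $\kappa\le v/H\le1/\kappa$ on $[t_0,t_1]$.*

*Proof.* Write $v=u|m|^\gamma$ with $\gamma\in\{0,1,\frac12\}$. By (5), for $s<t$ the difference quotient $f[s,t]$ lies between $p(s)u(t)$ and $p(t)u(s)$. It therefore has the sign of $p$. Moreover, $|f[s,t]|/(v(s)v(t))$ lies between two numbers of the form $|m(s')|^{1-\gamma}|m(t')|^{-\gamma}$ with $s',t'\in[t_0,t_1]$. Any two such numbers have quotient in $[\kappa,1/\kappa]$.

For $t_0<t<t_1$, divide the identity

$$(t_1-t_0)f[t_0,t_1]=(t-t_0)f[t_0,t]+(t_1-t)f[t,t_1]$$

by $v(t_0)v(t)v(t_1)$. We obtain

$$K_0\frac{t_1-t_0}{v(t)}=K_1\frac{t-t_0}{v(t_1)}+K_2\frac{t_1-t}{v(t_0)},$$

with $K_1/K_0$ and $K_2/K_0$ in $[\kappa,1/\kappa]$. □

Thus $H$ lies between $v(t_0)$ and $v(t_1)$, and

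$$|v-H|\le(1-\kappa)\max_{[t_0,t_1]}v,\qquad|\ln v-\ln H|\le\ln(1/\kappa).\tag{8}$$

### 5.3 Bounds on Variation

Write $\operatorname{osc}_Jv=\sup_Jv-\inf_Jv$. Let $V_n(v;J)$ be the supremum of $\sum_i|v(t_{i+1})-v(t_i)|$ over $t_1\le\dots\le t_n$ in an interval $J$. The oscillations of $v$ over $N$ non-overlapping subintervals of $J$ sum to at most $V_{2N}(v;J)$. The next lemma is the usual dyadic argument for functions of Zygmund type.

**Lemma 2.** *Let $\Psi$ be monotone on $J$. Suppose that, whenever $t_0<t<t_1$ in $J$, the value $v(t)$ is within $|\Psi(t_1)-\Psi(t_0)|$ of a number between $v(t_0)$ and $v(t_1)$. Then*

$$V_n(v;J)\le\operatorname{osc}_Jv+2\lceil\log_2n\rceil\operatorname{osc}_J\Psi.$$

*Proof.* Start with the first and last points. Insert the others in at most $\lceil\log_2n\rceil$ rounds, bisecting each gap in the index set. Inserting $t$ between $t_0$ and $t_1$ raises the sum by at most $2|\Psi(t_1)-\Psi(t_0)|$. So each round adds at most $2\operatorname{osc}_J\Psi$. □

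Let $b\ge1$ be an integer and $J$ an interval of length at most $2^b\sigma$. The three subintervals of $J$ on which $m\le-2^b$, $|m|<2^{-b}$ and $m\ge2^b$ are its *thin zones*.

**Lemma 3.** *For $v=p$ and for $v=u$, the total variations of $v$ on the thin zones sum to at most $2$. Moreover, $V_{2^{b+1}}(v;J)\le6(b+1)^2$.*

*Proof.* Take non-overlapping steps $s<t$, each within a thin zone. The quantity $p(t)u(s)-p(s)u(t)$ equals $u(s)u(t)(m(t)-m(s))$ in the central zone. In the other two it equals $p(s)p(t)(1/m(s)-1/m(t))$. Its sum over all steps is therefore at most $4\cdot2^{-b}$. By (6) and the Cauchy–Schwarz inequality,

$$\sum D(s,t)\le\big(4\cdot2^{-b}|J|/\sigma\big)^{1/2}\le2.$$

The rest of $J$ consists of two intervals, one for each sign of $m$. On each, $\operatorname{osc}v\le1$. By (8) and $1-\kappa\le\ln(1/\kappa)$, Lemma 2 applies there with $\Psi=\ln|m|$, whose oscillation is at most $2b\ln2$. At most four steps of an increasing sequence pass from one of the five intervals to another, and each contributes at most $2$. The total is at most

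$$2+8+2\big(1+4b(b+1)\ln2\big)\le6(b+1)^2.\qquad\square$$

Two more estimates are needed for the sharp order. For a compact interval $I$, let $\operatorname{err}(I)$ be the distance in the uniform norm on $I$ from $f'$ to the affine functions.

**Lemma 4.** *For non-overlapping compact intervals $I_k$, we have $\sum_k\operatorname{err}(I_k)\le170$.*

*Proof.* See Appendix D. □

The last lemma improves Lemma 3 when the oscillations are weighted by solutions at points near the line.

**Lemma 5.** *Let $I_1,\dots,I_N$ be consecutive closed intervals of length $r$, with $N\le2^b$ and $Nr\le2^b\sigma$. Let $M\ge1$. Suppose $s_k\in I_k$, $\bar p_k\in[-1,1]$ and $\bar u_k\in[0,1]$ satisfy*

$$(t-s_k)\,\bar p_k\,u(t)-Mr\ \le\ f(t)-f(s_k)\ \le\ (t-s_k)\,p(t)\,\bar u_k+Mr\tag{9}$$

*for all $t$. Then, with an absolute constant $C$,*

$$\sum_k\big(\bar u_k\operatorname{osc}_{I_k}p+|\bar p_k|\operatorname{osc}_{I_k}u\big)\le CMb.$$

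*Proof.* See Appendix E. □

## 6 Worst-Case Instances

**Theorem 4.** *The following hold for instances that satisfy (B), in which only entries of $W$ are random and $\mu$ is uniform on $\Xi=[0,1]^d$.*

*(a) There is an instance with $\Lambda=d$ for which the bound (2), with the tightest global variable bounds, satisfies $\epsilon_2\ge(2\nu)^{-1/d}/8$ for every partition into $\nu$ cells.*

*(b) For every $n\ge1$ and $\delta=3^{-n}$, there are an instance with $d=1$ and $\Lambda\le6$, and a partition into intervals of lengths $\delta$ or $\delta/3$, such that*

$$Q(x)-Q^\nu(x)\ge\frac{\delta^2\log_3(1/\delta)}{2000}.$$

*(c) Suppose a deterministic method observes only the optimal value and optimal values of the factors $p_l,u_l$ at $\nu$ adaptively chosen outcomes. If it returns an interval containing $Q(x)$ for every instance with $P_l=U_l=1$ for all $l$, then on some such instance the interval has length at least $(2\nu)^{-2/d}/16$.*

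*Proof.* See Appendix F. □

Part (a) shows that (2) can be of first order however the partition is chosen. Part (b) shows that the order in Theorem 1 is exact. Its instance depends on $\delta$, so the statement concerns the worst case for a given $\Lambda$. Part (c) shows that the order in Theorem 3 is optimal. It adapts the known lower bound for convex quadrature [10].

## 7 Conclusions

For a bounded joint density, global bounds on the optimal recourse variables certify an error of order $\delta^2\log(1/\delta)$ for the partitioned mean value problem, even when the recourse matrix is random. This order is exact in the worst case. For independent entries, matching second moments gives the optimal order $\nu^{-2/d}$.

The rates treat each random entry as a separate coordinate. They do not cover a single parameter that moves many entries of $W$. The number of scenarios remains exponential in $d$, the constants are conservative, and we report no computational experiments. Reducing the constants, perhaps with the cell-specific variable bounds of [1], is a natural next step.

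## A Proof of Theorem 1

Here $C$ denotes constants that depend only on $d$. Take $b=\lceil2\log_2(1/\delta)\rceil$ and $\sigma=3\cdot2^{-b}$. By (3), replacing $Q(x,\cdot)$ by $F$ changes the error by at most $3\Lambda\delta^2$. Since $\rho\ge1$, it suffices to treat $F$.

Subtracting an affine function from $F$ does not change the error. In (4) we may therefore subtract from $p_l$, for $l\in\mathcal H$, its minimum over $\Pi$. We do the same for $u_l$ over $Y$, for $l\in\mathcal Q$. Then $|p_l(\xi')u_l(\xi)|\le\Lambda_l$ for all $l,\xi,\xi'$, and $F$ is $\Lambda$-Lipschitz in the maximum norm.

Cover $[0,1]^d$ by $\lceil1/\delta\rceil^d$ closed cubes $K$ of the grid $\delta\mathbb Z^d$. Let $K^*\subseteq[-1,2]^d$ be the concentric cube of side $3\delta$. Let $\mathcal AF(\zeta)$ be the average of $F$ over $\zeta+[-\delta,\delta]^d$.

**Step 1: point values and averages.** We prove

$$\sum_K\delta^d\max_K|\mathcal AF-F|\le C\Lambda\delta^2\ln(1/\delta).\tag{10}$$

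Let $\zeta=\zeta_K$ attain the maximum on $K$. By (4),

$$\sum_l(\xi_l-\zeta_l)p_l(\zeta)u_l(\xi)\le F(\xi)-F(\zeta)\le\sum_l(\xi_l-\zeta_l)p_l(\xi)u_l(\zeta).\tag{11}$$

Average over $\xi\in\zeta+[-\delta,\delta]^d\subseteq K^*$. The factor $\xi_l-\zeta_l$ has mean zero on each $l$-line in this cube, so

$$\delta^d|\mathcal AF(\zeta)-F(\zeta)|\le C\delta^2\sum_l\int\big(u_l(\zeta)\operatorname{osc}p_l+|p_l(\zeta)|\operatorname{osc}u_l\big)\,d\xi_{-l}.$$

The integral is over the $l$-lines that meet $K^*$, and the oscillations are taken on their intersections with $K^*$.

Split the cubes into $3^d$ families according to their grid indices modulo $3$. For almost every $l$-line, the cubes $K^*$ of one family that meet it cut out consecutive intervals of length $r=3\delta$. Their total length is at most $3$, so there are at most $2^b$ of them.

If $l\notin\mathcal W$, the integrands of these cubes sum to at most $\Lambda_l$, by monotonicity. If $l\in\mathcal W$, take $s_k=\zeta_l$, $\bar p_k=p_l(\zeta)/P_l$ and $\bar u_k=u_l(\zeta)/U_l$ for each cube. In every other coordinate the line is within $2\delta$ of $\zeta$. So the other terms of (11) contribute at most $2\Lambda\delta$, and moving $\zeta$ onto the line changes $F$ by at most $2\Lambda\delta$. Hence (9) holds with $M=2\Lambda/\Lambda_l$.

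By Lemma 5, the integrands sum to at most $C\Lambda b$. Integrating over lines and summing over $l$ and the families proves (10).

**Step 2: affine approximation in the mean.** We prove

$$\sum_K\ \inf_{\lambda\text{ affine}}\int_{K^*}|F-\lambda|\le C\Lambda\delta^2\ln(1/\delta).\tag{12}$$

Passing from smoothness along the axes to joint smoothness is classical [16]. We include the argument.

For $l\in\mathcal W$ and $s>0$,

$$|f'(t+s)-2f'(t)+f'(t-s)|\le4\operatorname{err}([t-s,t+s]).$$

Sum over $t\in t_0+2s\mathbb Z$ using Lemma 4, and integrate over $t_0\in[0,2s]$. The integral of the left side over $\mathbb R$ is then at most $1360s$. For $l\notin\mathcal W$, monotonicity bounds the corresponding integral for $\partial_lF$ by $2\Lambda_ls$.

Fix a smooth compactly supported $\chi$ equal to $1$ on $[-1,2]^d$, and put $g=\chi\,(F-F(0))$. Let $e_l$ be the $l$th unit vector. The product rule and the Lipschitz bound on $F$ give

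$$\|\partial_lg(\cdot+se_l)-2\partial_lg+\partial_lg(\cdot-se_l)\|_1\le C\Lambda|s|\qquad(s\in\mathbb R).\tag{13}$$

Let $k_\tau$ be the Schwartz function with Fourier transform $\exp(-\tau\sum_l\omega_l^4)$, and let $g_\tau=k_\tau*g$. Then $\partial_\tau g_\tau=-\sum_l\partial_l^4g_\tau$, and $g_\tau\to g$ in $L^1$ as $\tau\to0$. By scaling, derivatives of $k_\tau$ of order $j\le3$ have $L^1$ norm at most $C\tau^{-j/4}$.

The kernel $\partial_l^2k_\tau$ is even in its $l$th variable and has integral zero in that variable. Convolution with it is therefore an integral of second differences, and (13) gives

$$\|\partial_l^3g_\tau\|_1\le C\Lambda\int|\partial_l^2k_\tau(\zeta)|\,|\zeta_l|\,d\zeta\le C\Lambda\tau^{-1/4}.$$

Since $g_\tau=k_{\tau/2}*g_{\tau/2}$, it follows that

$$\|\partial_\tau g_\tau\|_1\le C\Lambda\tau^{-1/2},\qquad\|\nabla^2\partial_\tau g_\tau\|_1\le C\Lambda/\tau.$$

Integrate the first bound over $(0,\delta^4)$ and the second over $(\delta^4,1)$. With $\|\nabla^2g_1\|_1\le C\Lambda$, we obtain

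$$\|g-g_{\delta^4}\|_1\le C\Lambda\delta^2,\qquad\|\nabla^2g_{\delta^4}\|_1\le C\Lambda\ln(1/\delta).$$

The $L^1$ Poincaré inequality on a cube, applied twice, gives an affine $\lambda$ with

$$\int_{K^*}|g_{\delta^4}-\lambda|\le C\delta^2\int_{K^*}|\nabla^2g_{\delta^4}|.$$

The cubes $K^*$ have bounded overlap, so (12) follows.

**Step 3: summation over cells.** Assign each cell to a cube $K$ containing its mean. The cell then lies in $K^*$. For every affine $\lambda$,

$$\int_{S^k}\big(F-F(\xi^k)\big)d\mu=\int_{S^k}(F-\lambda)\,d\mu-\mu(S^k)\,\mathcal A(F-\lambda)(\xi^k)+\mu(S^k)(\mathcal AF-F)(\xi^k).$$

The cells assigned to $K$ have total probability at most $\rho(3\delta)^d$. Their total contribution is therefore at most

$$C\rho\Big(\int_{K^*}|F-\lambda|+\delta^d\max_K|\mathcal AF-F|\Big)$$

in absolute value. Now apply (10) and (12). □

## B Proof of Theorem 2

Take $\sigma=2^{-b}$. Apply (4) in both orders to $\xi$ and $\xi^k$, and integrate over the cells. The error for $F$ is at most

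$$\sum_{l,k}u_l(\xi^k)\int_{S^k}p_l(\xi)(\xi_l-\bar\xi_l)\,d\mu,\tag{14}$$

and at least the same expression with $p_l$ and $u_l$ exchanged. Terms with $l\in\mathcal Q$ vanish in the upper bound, and terms with $l\in\mathcal H$ vanish in the lower bound.

If $Z$ has mean zero, then $|E[vZ]|\le(\operatorname{osc}v)\,E[Z^+]$. Write

$$\xi_l-\bar\xi_l=(\xi_l-\tilde\xi_l)+(\tilde\xi_l-\bar\xi_l).$$

The first part has mean zero given the cell and $\xi_{-l}$. The second has mean zero given the cell. So for every bounded Borel $v$,

$$\sum_k\Big|\int_{S^k}v\,(\xi_l-\bar\xi_l)\,d\mu\Big|\le E\Big[\sum_kw_{lk}o_k\Big]+\beta_l\operatorname{osc}v,$$

where $o_k$ is the oscillation of $v$ on the intersection of the $l$-line with $S^k$. These intersections lie in disjoint subintervals of $[0,1]$.

For $l\notin\mathcal W$, let $v$ be the monotone factor. Then $\sum_ko_k\le\Lambda_l$, and the contribution of $l$ is at most $\Lambda_l(\alpha_l+\beta_l)$.

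For $l\in\mathcal W$, let $v$ be $p_l/P_l$ or $u_l/U_l$, so that $\operatorname{osc}v\le2$. Put $V=6(b+1)^2$. By Lemma 3, the $2^b$ largest $o_k$ sum to at most $V$, so each remaining one is at most $2^{-b}V$.

A variable with range of length $r$ has expected positive deviation from its mean at most $r/4$. Hence $\sum_kw_{lk}\le1/4$, and the contribution of $l$ is at most

$$\Lambda_l\big[V(\alpha_l+2^{-b}/4)+2\beta_l\big].$$

By (3), returning from $F$ to $Q$ adds at most $2^{-b}\Lambda_l$ for each $l\in\mathcal W$. Since $V/4+1\le V$, the stated bounds follow.

Independence gives $\tilde\xi_l=\bar\xi_l$, so $\beta_l=0$. If the density $\varphi$ is at most $\rho$, then

$$w_{lk}\le\frac\delta4\cdot\frac{\rho\delta}{\varphi_{-l}(\xi_{-l})},$$

where $\varphi_{-l}$ is the marginal density of $\xi_{-l}$. Thus $\alpha_l\le\rho\delta^2/4$.

Finally, suppose $\varphi$ is $K$-Lipschitz, and let $\zeta$ be the center of $S^k$. The contribution of this cell to $\beta_l$ is at most

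$$E\big[|\tilde\xi_l-\zeta_l|1_{S^k}\big]=\int\Big|\int(\xi_l-\zeta_l)\big(\varphi(\xi)-\varphi(\zeta)\big)1_{S^k}\,d\xi_l\Big|\,d\xi_{-l}\le\frac{K\delta^2}8\operatorname{vol}(S^k).\qquad\square$$

## C Proof of Theorem 3

For each coordinate, cut $[0,1]$ at the points $j/n$, $0\le j\le n$, and at the quantiles of orders $j/n$, $1\le j<n$. There are at most $2n$ cut points. Each open interval between consecutive cut points has length and probability at most $1/n$.

Keep any atoms at the cut points. For an open interval $(t_0,t_1)$ of positive probability, let $M_j$ be the conditional mean of $(\xi_l-t_0)^j$. Move the fraction $M_1^2/M_2$ of its probability to $t_0+M_2/M_1\le t_1$, and the rest to $t_0$. This two-point rule is familiar from second-order moment bounds [17]. It integrates quadratics exactly. The new marginal has at most $4n$ points. Let $\hat\mu$ be the product of the new marginals.

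Replace the marginals one at a time, and consider one $l$-line. If $l\in\mathcal W$, then on each closed interval $I$ between cut points, $F$ minus a quadratic is $\Lambda_l\operatorname{err}(I)$-Lipschitz. The rule therefore changes the integral by at most $\Lambda_l\operatorname{err}(I)/n^2$ on that interval. By Lemma 4, the total change is at most $170\Lambda_l/n^2$.

If $l\notin\mathcal W$, then $F$ minus an affine function is Lipschitz on $I$, with constant at most the oscillation of the monotone factor on $I$. The total change is at most $\Lambda_l/n^2$. Sum over $l$ and let $\sigma\to0$ in (3). □

## D Proof of Lemma 4

Put $G=\operatorname{sign}(p)\sqrt{|p|u}$, so that $f'=G|G|$. Let $\psi$ be the odd increasing function with $\psi(s)=2\sqrt s$ on $[0,1]$ and $\psi(s)=4-2/\sqrt s$ on $[1,\infty]$. Then $\Psi=\psi(m)$ is nondecreasing, with oscillation at most $8$.

In the variable $\theta=\ln|m|$ we have $|d\psi|=e^{-|\theta|/2}|d\theta|$, and $|G|\le e^{-|\theta|/2}$ by (7). Fix $I=[t_0,t_1]$, and let $\Delta\Psi=\Psi(t_1)-\Psi(t_0)$.

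Suppose $I$ is regular, and let $t\in I$. The values of $\theta$ at the endpoints bound an interval of length $\ln(1/\kappa)$ that contains $\theta(t)$. Therefore

$$\Delta\Psi\ge e^{-|\theta(t)|/2}\int_0^{\ln(1/\kappa)}e^{-s/2}\,ds\ge2(1-\sqrt\kappa)\,|G(t)|\ge(1-\kappa)|G(t)|.$$

With $H$ as in Lemma 1 for $v=|G|$, (8) gives

$$\big||G|-H\big|\le\Delta\Psi\quad\text{on }I.\tag{15}$$

Suppose $I$ is not regular. Whenever $G(t)\ne0$, the range $[m(t_0),m(t_1)]$ contains all values between $m(t)$ and zero, or all values between $m(t)$ and the infinity of the same sign. The same computation, with an infinite upper limit, gives

$$|G|\le\Delta\Psi/2\quad\text{on }I.\tag{16}$$

By (15) and (16), Lemma 2 applies to $G$ and $\Psi$. Hence

$$V_{2N}(G;\mathbb R)\le2+16\lceil\log_22N\rceil\le34+16\log_2N.\tag{17}$$

If $I$ is not regular, (16) gives $\operatorname{err}(I)\le\Delta\Psi/2$.

If $I$ is regular, put $A=|G(t_0)|$, $B=|G(t_1)|$ and $\lambda=(t-t_0)/(t_1-t_0)$. Let $a=(1-\lambda)A+\lambda B$ and $a'=\lambda A+(1-\lambda)B$. Then $H=AB/a'$ and $a-H=\lambda(1-\lambda)(A-B)^2/a'$. With $\lambda'=\max(\lambda,1-\lambda)$ we have $\lambda(1-\lambda)a/a'\le\lambda'^2$. Consequently

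$$0\le(1-\lambda)A^2+\lambda B^2-H^2=\lambda(1-\lambda)(A-B)^2+a^2-H^2\le(\lambda'+\lambda'^2)(A-B)^2\le2(A-B)^2.$$

So $H^2$ is within $(A-B)^2$ of an affine function. By (15), $\big||f'|-H^2\big|\le2\Delta\Psi$. Since $f'$ has constant sign on $I$,

$$\operatorname{err}(I)\le2\Delta\Psi+(A-B)^2.$$

It suffices to treat finitely many intervals. The terms $2\Delta\Psi$ sum to at most $16$. Let $D_1\ge D_2\ge\cdots$ be the values of $|A-B|$ on the regular intervals. Each is at most $1$, and (17) bounds the sum of the first $N$.

Put $E_k=1$ for $k\le150$, and $E_k=16\log_2(k/(k-1))$ for $k>150$. Since $150>34+16\log_2150$, each partial sum of the $D_k$ is at most the corresponding partial sum of the $E_k$. Summation by parts gives $\sum D_k^2\le\sum D_kE_k$. By the Cauchy–Schwarz inequality,

$$\sum_kD_k^2\le\sum_kE_k^2\le150+\frac{(16/\ln2)^2}{149}<154.\qquad\square$$

## E Proof of Lemma 5

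Divide $J=\bigcup_kI_k$ into its three thin zones and at most $4b$ *dyadic zones*. On a dyadic zone, $m$ has constant sign and $2^j\le|m|<2^{j+1}$, where $-b\le j<b$. Every zone is an interval.

Call $k$ *interior* if $I_{k-1}$, $I_k$ and $I_{k+1}$ exist and lie in one zone. At most $Cb$ indices are not interior, and each contributes at most $3$. By Lemma 3, the interior indices in thin zones contribute at most $4$ in total.

Fix a dyadic zone. On it, $|f'|\le\gamma:=2^{1-|j|}$ by (7), and every compact subinterval is regular with $\kappa\ge1/2$. Relabel the intervals contained in the zone as $I_0,\dots,I_{n+1}$, so that $1,\dots,n$ are the interior indices. Let $(v,a_k)$ be either $(|p|,\bar u_k)$ or $(u,|\bar p_k|)$. We must bound $\sum_{k=1}^na_k\operatorname{osc}_{I_k}v$.

*Oscillation of $\ln v$.* For $s<t$ in $I_1\cup\dots\cup I_n$, apply Lemma 1 to $[s-r,t]$ and to $[s,t+r]$. Keeping one of the two terms of $1/H$ in each case gives

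$$\max\Big(\frac{v(s)}{v(t)},\frac{v(t)}{v(s)}\Big)\le2\Big(1+\frac{t-s}r\Big).\tag{18}$$

Put $o_k=\operatorname{osc}_{I_k}\ln v$. By (18),

$$\operatorname{osc}_{I_k}v\le4v(s_k)\,o_k.\tag{19}$$

By (8), Lemma 2 applies to $\ln v$ with $\Psi=\ln|m|$, whose oscillation on the zone is at most $\ln2$. Together with (18), it gives

$$\sum_{k\in B}o_k\le C\ln(2|B|)\tag{20}$$

for every nonempty block $B$ of consecutive interior indices.

*Size of the weights.* Let $R_k=\min(k,n+1-k)$. Both points $s_k\pm R_kr$ lie in the zone. If $v=|p|$, let $t$ be the one with $(t-s_k)p(t)<0$, and use the right inequality in (9). If $v=u$, let $t$ be one with $(t-s_k)\bar p_k\ge0$, and use the left inequality. Since $|f(t)-f(s_k)|\le\gamma R_kr$, in both cases

$$a_kv(t)\le\gamma+M/R_k.$$

Lemma 1 at the midpoint of $[s_k-R_kr,\,s_k+R_kr]$ gives $v(s_k)\le4v(t)$. With (19),

$$a_k\operatorname{osc}_{I_k}v\le16\,(\gamma+M/R_k)\,o_k.$$

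*Summation.* By (20), $\sum_ko_k\le Cb$. The indices with $2^i\le R_k<2^{i+1}$ can be split into two blocks of at most $2^i$ indices each. So

$$\sum_k\frac{o_k}{R_k}\le C\sum_{i\ge0}(i+1)2^{-i}\le C.$$

The zone thus contributes at most $C(\gamma b+M)$. The numbers $\gamma$ have a bounded sum over the dyadic zones, and there are at most $4b$ such zones. The total is at most $CMb$. □

## F Proof of Theorem 4

All recourse variables below are nonnegative. Parts (a) and (c) use a volume estimate. The points within maximum-norm distance $r_\nu=(2\nu)^{-1/d}/2$ of any $\nu$ given points have volume at most $1/2$.

**(a)** Minimize $\sum_ls_l$ subject to $y_0=1$ and $\xi_ly_0-s_l+s_l'=1/2$ for $l=1,\dots,d$. The multiplier of the $l$th random row lies in $[-1,0]$ and takes both end values. So $\Lambda=d$, and

$$\epsilon_2=\tfrac12\sum_k\int_{S^k}\|\xi-\xi^k\|_1\,d\mu\ge r_\nu/4.$$

**(b)** We construct functions that satisfy (5) with $\sigma=0$, and then approximate them by a linear program.

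*Construction.* Let $\phi_0(t)=\Theta_0(t)=t$ on $[0,1]$. Define recursively:

| | $0\le t\le\frac13$ | $\frac13\le t\le\frac23$ | $\frac23\le t\le1$ |
|---|---|---|---|
| $\phi_{n+1}(t)$ | $-\frac12\phi_n(3t)$ | $6t-\frac52$ | $\frac32-\frac12\phi_n(3t-2)$ |
| $\Theta_{n+1}(t)$ | $\frac12\Theta_n(3t)$ | $\frac12$ | $\frac12+\frac12\Theta_n(3t-2)$ |

Induction gives the following facts.

- Both functions are continuous and satisfy $v(1-t)=1-v(t)$, and $\Theta_n$ is nondecreasing from $0$ to $1$.
- We have $-1\le\phi_n\le2$, $|\phi_n|\le4\Theta_n$ and $t\le2\Theta_n(t)$.
- The function $\phi_n$ is affine on each interval of the grid of step $3^{-n}$. Its total rise is $n+1$ and its total fall is $n$.

We claim that on every $[s,t]$, the function $\phi_n$ is within $12\Delta\Theta$ of an affine function, where $\Delta\Theta=\Theta_n(t)-\Theta_n(s)$. This is clear for $n=0$. Consider $\phi_{n+1}$. If $[s,t]$ lies in an outer third, rescale and use induction. Otherwise $[s,t]$ meets the middle third, and we use the affine function $6\tau-\frac52$. For $\tau\in[s,t]$ with $\tau>2/3$, put $r=3\tau-2$. The deviation at $\tau$ is at most

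$$\tfrac12|\phi_n(r)|+2r\le6\Theta_n(r)=12\big(\Theta_{n+1}(\tau)-\Theta_{n+1}(2/3)\big).$$

The case $\tau<1/3$ is symmetric. This proves the claim.

Now put

$$w=1+\frac{\phi_n}{100},\qquad f(t)=\int_0^tw^{-2},\qquad p=\frac{e^{\Theta_n}}w,\qquad u=\frac{e^{-\Theta_n}}w.$$

Then $0.99\le w\le1.02$, $0<p<3$ and $0<u<2$. By the claim, on $[s,t]$ there is an affine $a$ with $|w-a|\le0.12\Delta\Theta$. Thus $a>0$ and $|\ln(w/a)|\le\Delta\Theta/4$. The mean of $a^{-2}$ over $[s,t]$ is $1/(a(s)a(t))$, so

$$\big|\ln\big(w(s)w(t)f[s,t]\big)\big|\le\Delta\Theta.$$

Equivalently,

$$f(t)-f(s)\le(t-s)p(t)u(s)\qquad\text{for all }s,t\in[0,1].\tag{21}$$

*Partition.* Start with the grid of step $\delta=3^{-n}$, and note that $f''=-2w'/w^3$ inside each grid interval. Keep each interval on which $\phi_n$ falls. If the fall is $D$, then $f''\ge D/(60\delta)$ there. The integral of $f$ minus its midpoint value is then at least $D\delta^2/1440$.

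Split each remaining interval into thirds. If $\phi_n$ rises by $D$ on it, then $|f''|\le D/(48\delta)$, and the three cells contribute at least $-D\delta^2/10368$ in total. The error for $f$ is therefore at least

$$\delta^2\Big(\frac n{1440}-\frac{n+1}{10368}\Big)>\frac{n\delta^2}{2000}.\tag{22}$$

*Linear program.* Choose nodes $0=t_1<\dots<t_N=1$, and consider

$$
\begin{aligned}
\min\quad&\textstyle\sum_jf(t_j)\lambda_j+3s\\
\text{s.t.}\quad&\textstyle\sum_j\lambda_j=1,\qquad y_0-\sum_ju(t_j)\lambda_j=0,\\
&\textstyle\xi y_0-\sum_jt_ju(t_j)\lambda_j-s+s'=0.
\end{aligned}
$$

The only random entry is the coefficient $\xi$. Its column has $0<y_0\le2$, and the multiplier $\pi_3$ of its row lies in $[-3,0]$. The other optimal primal variables are bounded. The other multipliers are $\pi_2=-\xi\pi_3$ and $\pi_1$, which equals the optimal value. So (B) holds with $\Lambda=6$.

Every feasible point has $s\ge\big[\sum_j\lambda_j(\xi-t_j)u(t_j)\big]^+$. Since $0<p(\xi)<3$, (21) shows that its cost is at least $f(\xi)$. Putting all weight on the least node $t_j\ge\xi$ gives cost $f(t_j)$. The optimal value therefore converges uniformly to $f$ as the nodes are refined. Since (22) is strict, a sufficiently fine set of nodes proves (b).

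**(c)** For a finite nonempty $A\subset[0,1]^d$, minimize $v-v'$ subject to

$$y_0=1,\qquad\xi_ly_0-s_l=0\quad(l=1,\dots,d),\qquad v-v'\ge a\cdot s-\tfrac12|a|^2\quad(a\in A),$$

with slack variables added. The optimal value is

$$\max_{a\in A}\big(a\cdot\xi-\tfrac12|a|^2\big)=\tfrac12|\xi|^2-\tfrac12\operatorname{dist}(\xi,A)^2,$$

in the Euclidean norm. Optimal factors are $u_l=1$ and $p_l=a_l$, for a maximizer $a$. So (B) holds with $P_l=U_l=1$.

Answer each query $\xi$ with the value $|\xi|^2/2$ and the factors $(p_l,u_l)=(\xi_l,1)$. Let $A$ be the set of queries. These answers are correct for the instance $A$ and for every finite $A'\supseteq A$, so the returned interval contains the expected values of all these instances. Letting $A'$ become dense shows that its length is at least

$$\tfrac12E\big[\operatorname{dist}(\xi,A)^2\big]\ge r_\nu^2/4.\qquad\square$$

## References

[1] A. H. Gose and B. T. Denton. Sequential bounding methods for two-stage stochastic programs. Manuscript, October 17, 2014.

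[2] P. H. Zipkin. Bounds on the effect of aggregating variables in linear programs. *Operations Research*, 28(2):403–418, 1980.

[3] J. R. Birge. Aggregation bounds in stochastic linear programming. *Mathematical Programming*, 31(1):25–41, 1985.

[4] S. E. Wright. Primal-dual aggregation and disaggregation for stochastic linear programs. *Mathematics of Operations Research*, 19(4):893–908, 1994.

[5] D. P. Morton and R. K. Wood. Restricted-recourse bounds for stochastic linear programming. *Operations Research*, 47(6):943–956, 1999.

[6] C. C. Huang, W. T. Ziemba, and A. Ben-Tal. Bounds on the expectation of a convex function of a random variable: With applications to stochastic programming. *Operations Research*, 25(2):315–325, 1977.

[7] F. Maggioni and A. Spinelli. A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172.

[8] K. Frauendorfer. *Stochastic Two-Stage Programming*. Springer, 1992.

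[9] M. Forcier and V. Leclère. Generalized adaptive partition-based method for two-stage stochastic linear programs: Geometric oracle and analysis. *Operations Research Letters*, 50, 2022.

[10] C. Katscher, E. Novak, and K. Petras. Quadrature formulas for multivariate convex functions. *Journal of Complexity*, 12, 1996.

[11] V. Lemaire, T. Montes, and G. Pagès. New weak error bounds and expansions for optimal quantization. arXiv:1903.10330.

[12] W. Römisch and R. J.-B. Wets. Stability of ε-approximate solutions to convex stochastic programs. *SIAM Journal on Optimization*, 18, 2007.

[13] Y. Han and Z. Chen. Quantitative stability of full random two-stage stochastic programs with recourse. *Optimization Letters*, 9, 2015.

[14] A. C. Williams. Marginal values in linear programming. *Journal of the Society for Industrial and Applied Mathematics*, 11, 1963.

[15] G. Derval, D. Ernst, Q. Louveaux, and B. Miftari. Sensitivity analysis for linear changes of the constraint matrix of a (mixed-integer) linear program. arXiv:2410.14443.

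[16] S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[17] S. P. Dokov and D. P. Morton. Second-order lower bounds on the expectation of a convex function. *Mathematics of Operations Research*, 30, 2005.
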